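\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\CRM}{\mathrm{CRM}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\textbf{On Optimal Finite Approximations of the Beta Process and Related Random Measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In computations, the beta process and other completely random measures are replaced by finite sums. We determine how many atoms a sum needs to reproduce all finite dimensional distributions of resolution $d$ within total variation distance $\epsilon$. For the beta process with discount parameter $0\le\alpha<1$, the answer is of order $d\log^{1+\alpha}(d/\epsilon)$. A formula in terms of the Laplace exponent covers a general class of processes. The lower bound applies to every random measure with finitely many atoms, and a simple algorithm attains it. By contrast, i.i.d.\ weights need at least order $1/\epsilon$ atoms, and for $\alpha>0$ every truncated series, including that of Ferguson \& Klass, needs at least order $\epsilon^{-\alpha/(1-\alpha)}$. For sums with i.i.d.\ locations we also find the exact error exponent of the ordinary beta process and, for $\alpha>0$, the best almost sure rate of uniform convergence.
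\end{abstract}

\section{Introduction}

The beta process of Hjort (1990) entered machine learning when Thibaux \& Jordan (2007) identified it as the random measure behind the Indian buffet process. Teh \& G\"or\"ur (2009) added a discount parameter $0\le\alpha<1$, which produces power laws. Like the gamma, stable and generalized gamma processes, these priors have infinitely many atoms. Computation usually replaces them by a finite sum $B_n=\sum_{i=1}^np_i\delta_{\omega_i}$.

Two kinds of sums are in common use. The first truncates a series representation. The series of Ferguson \& Klass (1972) discards the least mass, but for $\alpha>0$ this mass is still of order $n^{1-1/\alpha}$ (Campbell et al., 2019; Lee et al., 2023). The second kind has i.i.d.\ weights (Paisley \& Carin, 2009; Lee et al., 2016; Nguyen et al., 2024). Al Labadi \& Zarepour (2014) proved that the sum of Paisley \& Carin converges in distribution, and rearranged it so that it converges almost surely. They then ranked five algorithms by the accuracy of $B_n(x)$ on a grid of points $x$. Their comparison raises the question studied here: how accurate can \emph{any} sum of $n$ atoms be?

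Our first goal is to answer this for convergence in distribution. We ask that one random measure reproduce, within total variation distance $\epsilon$, the joint law of the masses of any disjoint sets of base probability at least $1/d$, and likewise for a matching class of integrals. For the processes above, we show that the least number of atoms satisfies
\begin{equation}\label{main}
n^*(d,\epsilon)\asymp d\,\big[\log(d/\epsilon)\big]^{1+\alpha},
\end{equation}
uniformly in $d$ and $\epsilon$. The best error with $n$ atoms is therefore $\exp\{-\Theta(n^{1/(1+\alpha)})\}$ for fixed $d$. In particular, the slow convergence of existing approximations of power law priors can be avoided.

Our second goal is to answer the question for almost sure convergence. For $\alpha>0$ and i.i.d.\ locations, the best uniform rate for the paths is $n^{-1/\alpha}\log n$. This improves on the Ferguson \& Klass series by a factor $n/\log n$.

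The construction rests on moment matching, which has been used before. Kohatsu-Higa et al.\ (2014) replace small jumps by a finite measure with matching moments and obtain polynomial rates for smooth test functions. Bentkus et al.\ (1996), for stable series, and Chi (2014), by matching cumulants, obtain polynomial rates in total variation. Hackmann \& Kuznetsov (2016) apply Gaussian quadrature to processes with completely monotone jumps and prove geometric convergence of the Laplace exponents on compact sets. Arbel \& Pr\"unster (2017) use moments to choose a truncation level. To our knowledge, these works give neither a superpolynomial rate in total variation nor a lower bound for arbitrary finite sums. Exact samplers exist for certain prescribed marginals (Chi, 2012; Grabchak, 2026), but they do not return a random measure. Our lower bound uses analytic continuation in the spirit of work on unseen species (Wu \& Yang, 2019; Polyanskiy \& Wu, 2019). Our upper bound uses integration by parts in the jump sizes, an idea that goes back to Bismut (1983).

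Section 2 defines the processes and the error. Section 3 proves the lower bound, and Section 4 gives an algorithm that attains it. Section 5 treats almost sure approximation. Section 6 compares the rates with those of existing methods, and Section 7 concludes. Quoted results are stated in Appendix A, and three lemmas are proved in Appendix B.

\section{The Beta Process and Its Finite Approximations}

Let $H$ be a non-atomic probability measure on a standard Borel space $\X$. Let $\nu$ be a measure on $(0,\infty)$ with $\int\min(1,s)\,\nu(ds)<\infty$. We write $B\sim\CRM(\nu)$ if $B=\sum_iJ_i\delta_{\omega_i}$, where the $(J_i,\omega_i)$ form a Poisson process with mean measure $\nu\times H$. The process to be approximated always has infinite $\nu$. Put $\mu(x)=\nu((x,\infty))$. The Ferguson \& Klass representation takes $J_i=\mu^{-1}(\Gamma_i)$, where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process.

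The marginals of $B$ are determined by
\[
Ee^{-zB(A)}=e^{-H(A)\psi(z)},\qquad \psi(z)=\int(1-e^{-zs})\,\nu(ds).
\]
The \emph{Laplace exponent} $\psi$ is an increasing concave bijection of $[0,\infty)$. In particular, $\psi(tz)\le t\psi(z)$ for $t\ge1$. Since $1-e^{-x}\le\min(1,x)\le2(1-e^{-x})$,
\begin{equation}\label{psi}
\psi(1/t)\le \frac1t\int_{(0,t]}s\,\nu(ds)+\mu(t)\le2\psi(1/t).
\end{equation}

The beta process with mass $\gamma>0$, discount $0\le\alpha<1$ and concentration $c>-\alpha$ has L\'evy density
\begin{equation}\label{beta}
\ell(s)=\frac{\gamma\,\Gamma(1+c)}{\Gamma(1-\alpha)\Gamma(c+\alpha)}\,s^{-1-\alpha}(1-s)^{c+\alpha-1},\qquad 0<s<1.
\end{equation}
For $\alpha=0$ it is the ordinary beta process $BP(c,B_0)$ with $B_0=\gamma H$.

We call $\nu$ \emph{regular} if it has a density $\ell$ on some interval $(0,s_0]$ and, for some $0\le\beta<1$ and $0<\kappa\le1$,
\begin{equation}\label{reg}
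t^{1+\beta}\ell(t)\ge\kappa\,s^{1+\beta}\ell(s),\qquad 0<s\le t\le s_0.
\end{equation}
In that case $\ell>0$, and
\begin{equation}\label{reg2}
\int_0^ts\,\ell(s)\,ds\le\frac{t^2\ell(t)}{\kappa(1-\beta)},\qquad 0<t\le s_0.
\end{equation}
We say that $\nu$ has \emph{index} $\alpha\in[0,1)$ if $s^{1+\alpha}\ell(s)$ lies between two positive constants on $(0,s_0]$. Such a measure is regular. Examples are (\ref{beta}), with $s_0=1/2$, and the L\'evy measures of the gamma, stable, inverse Gaussian and generalized gamma processes.

We now define the error. Write $B(f)=\int f\,dB$. For an integer $d\ge2$, let $\mathcal F_d$ be the class of measurable maps $f:\X\to\R^m$, with $m\ge1$ arbitrary, such that
\[
|f(\omega)|\le1\ \text{ for all }\omega,\qquad\int ff^{T}dH\succeq d^{-1}I.
\]
Here $|\cdot|$ is the Euclidean norm and $\succeq$ is the positive semidefinite order. Taking traces shows that $m\le d$. The main example is $f=(1_{A_1},\dots,1_{A_m})$ for disjoint sets with $H(A_j)\ge1/d$, so we call $d$ the \emph{resolution}. After scaling, every bounded $f$ whose components are linearly independent in $L^2(H)$ belongs to some $\mathcal F_d$.

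Let $B_n=\sum_{i=1}^np_i\delta_{x_i}$, with $p_i\ge0$ and any joint law for the weights and locations. Define
\[
\Delta_d(B_n)=\sup_{f\in\mathcal F_d}\TV\big(B_n(f),B(f)\big),\qquad
n^*(d,\epsilon)=\inf\{n:\Delta_d(B_n)\le\epsilon\text{ for some }B_n\},
\]
where $\TV\in[0,1]$ is the total variation distance between the laws. We say that $B_n$ has \emph{standard form} if its locations are i.i.d.\ from $H$ and independent of its weights.

This error controls inference. Suppose that the data depend on the prior only through $B(f)$, with $f\in\mathcal F_d$. Then replacing $B$ by $B_n$ changes the joint law of $B(f)$ and the data by at most $\Delta_d(B_n)$, whatever the sample size.

Throughout, $0<\epsilon\le1/2$ and $L=\log(d/\epsilon)>1$. The total mass of a measure $\rho$ is $|\rho|$. Unless stated otherwise, $a,a_1,C,C_1,\dots$ are positive constants that depend only on $\nu$, and $\asymp$ means equality up to such constants.

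\section{A Lower Bound for All Finite Approximations}

The first theorem needs no regularity of $\nu$ and no structure in the approximation.

\begin{theorem}\label{lower}
There is an absolute constant $a>0$ such that, for every infinite L\'evy measure $\nu$ as in Section 2, every $d\ge2$ and every $0<\epsilon\le1/2$,
\[
n^*(d,\epsilon)\ge a\,\psi\big(L\,\psi^{-1}(a\,dL)\big).
\]
\end{theorem}

\begin{proof}
Let $B_n=\sum_{i\le n}p_i\delta_{x_i}$ satisfy $\Delta_d(B_n)\le\epsilon$. We may take the $x_i$ distinct, since zero weights are allowed. Clearly $n\ge1$. All constants in this proof are absolute. There are four parts.

\medskip\noindent\textbf{Part I:} We reduce to the standard form. Let $B'=\sum_{i\le n}p_i\delta_{\omega_i}$, with $\omega_i$ i.i.d.\ from $H$ and independent of $p=(p_i)$. We claim that
\begin{equation}\label{red}
\TV\big((B'(A_j))_{j\le m},(B(A_j))_{j\le m}\big)\le\epsilon
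\end{equation}
for disjoint sets with rational probabilities $q_j=H(A_j)\ge1/d$.

Identify $(\X,H)$ with the unit interval and Lebesgue measure. Cut it into $N$ equal intervals, with each $Nq_j$ an integer. Assign $Nq_j$ of the intervals to the $j$th set, uniformly at random. For each assignment, the vector of $B_n$-masses is within $\epsilon$ of the same target law. Hence so is the mixture over assignments. Given $B_n$, its atoms lie in different intervals once $N$ is large, and their labels converge in total variation to i.i.d.\ labels. Letting $N\to\infty$ proves (\ref{red}).

Put $u_i(z)=1-e^{-zp_i}$. Then
\begin{equation}\label{prod}
E\big[e^{-zB'(A)}\,\big|\,p\big]=\prod_{i\le n}\big(1-H(A)u_i(z)\big).
\end{equation}

\medskip\noindent\textbf{Part II:} Let $\tau$ be a measure on $[0,\infty)$ with $|\tau|\le n$, and let $\psi_\tau(z)=\int(1-e^{-zs})\tau(ds)$. Suppose that, for some $M>4$ and $z_0>0$,
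\begin{equation}\label{close}
|\psi_\tau(z)-\psi(z)|\le e^{-M}\big(n+\psi(z_0)\big),\qquad0\le z\le z_0.
\end{equation}
We show that
\begin{equation}\label{concl}
n\ge\tfrac15\,\psi(Mz_0/4).
\end{equation}
Put $Z=Mz_0/4>z_0$ and
\[
F(z)=\frac{\psi_\tau(z)-\psi(z)}{(1+z/Z)\,(n+\psi(Z))},\qquad \operatorname{Re}z>0.
\]
On this half-plane $F$ is analytic, $|\psi_\tau|\le2n$, and
\[
|1-e^{-zs}|\le\min(2,|z|s)\le4\,|1+z/Z|\,(1-e^{-Zs}).
\]
Hence $|F|\le4$. Also $|F|\le e^{-M}$ on $(0,z_0]$.

The map $z\mapsto(z^2-z_0^2)^{1/2}$ sends the half-plane slit along $(0,z_0]$ conformally onto the half-plane. The slit corresponds to $(-iz_0,iz_0)$. Its harmonic measure at $Z$ is therefore $(2/\pi)\arcsin(z_0/Z)\ge8/(\pi M)$. The two constants theorem (A1) gives $|F(Z)|\le4e^{-8/\pi}<1/3$. Thus $\psi(Z)-n\le\frac23(n+\psi(Z))$, which is (\ref{concl}).

\medskip\noindent\textbf{Part III:} We verify (\ref{close}) when $\log(1/\epsilon)\ge C_0\log d$, for a large constant $C_0$. Take $\tau=E\sum_i\delta_{p_i}$ and fix $z\ge0$. Given $p$, let $W$ be a sum of independent Bernoulli variables with means $2u_i(z)/d$. Then $W\le n$ and $EW=2\psi_\tau(z)/d$. Let $V$ be Poisson with mean $\lambda=2\psi(z)/d$, and set
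\[
D(w)=Ew^W-Ew^V=\sum_{j\ge0}b_jw^j.
\]
Apply (\ref{red}) and (\ref{prod}) to a single set of probability $2(1-w)/d$. This gives $|D(w)|\le\epsilon$ for rational $w\in[0,1/2]$, and hence on all of $[0,1/2]$. Also $|D|\le2$ on the unit disc. By (A1), there is a constant $\chi>0$ with $|D(w)|\le2\epsilon^{\chi}$ for $|w|=1/2$. Cauchy's estimate gives $|b_j|\le2^{j+1}\epsilon^\chi$.

Let $N=\lfloor\chi\log(1/\epsilon)\rfloor$ and $t=(2/e)^N$, so that $\sum_{j\le N}|b_j|\le4t$. Define $z_0$ by $\psi(z_0)=dN/16$. For $z\le z_0$ we have $\lambda\le N/8$, so $P(V\ge N)\le(e/8)^N\le t$. Consequently $P(W>N)\le5t$, and
\[
|EW-\lambda|\le N\sum_{j\le N}|b_j|+nP(W>N)+\lambda P(V\ge N)\le5(n+N)t.
\]
Multiplying by $d/2$ gives (\ref{close}) with $e^{-M}=40\,d\,t$. If $C_0$ is large enough, then for some constant $a_1\le1$,
\begin{equation}\label{par}
M>4,\qquad M\ge a_1L,\qquad\psi(z_0)\ge a_1dL.
\end{equation}

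\medskip\noindent\textbf{Part IV:} Now let $\log(1/\epsilon)<C_0\log d$, so that $L\le(1+C_0)\log d$. If $d$ is bounded by a constant, the theorem follows from $n\ge1$ and $\psi(L\psi^{-1}(adL))\le adL^2$. So assume that $d$ is large.

Take a partition with $H(A_j)=1/d$, and put
\[
S(z)=\frac1d\sum_{j\le d}e^{-zB(A_j)},\qquad S'(z)=\frac1d\sum_{j\le d}e^{-zB'(A_j)}.
\]
The variable $S(z)$ has mean $G(z)=e^{-\psi(z)/d}$ and variance at most $1/(4d)$. Given $p$, the variable $S'(z)$ has mean $G_p(z)=\prod_i(1-u_i(z)/d)$. Its conditional variance is also at most $1/(4d)$, because distinct terms have covariance
\[
\prod_i(1-2u_i/d)-\prod_i(1-u_i/d)^2\le0.
\]

Let $r=\lceil d^{1/4}\rceil$ and $\zeta_i=G^{-1}(i/r)$ for $1\le i\le r$. By Chebyshev's inequality, $\max_i|S(\zeta_i)-G(\zeta_i)|\le d^{-1/4}$ with probability at least $1-d^{-1/4}$. By (\ref{red}), the same inequality holds for $S'$ with probability at least $1/2-d^{-1/4}$. In addition, $\max_i|S'(\zeta_i)-G_p(\zeta_i)|\le d^{-1/4}$ with probability at least $1-d^{-1/4}$. The last two events intersect. Hence some fixed vector $p$ has $|G_p-G|\le2d^{-1/4}$ at every $\zeta_i$. By monotonicity, $|G_p-G|\le3d^{-1/4}$ on $[0,\infty)$.

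For this $p$ let $\tau=\sum_i\delta_{p_i}$, and define $z_0$ by $\psi(z_0)=\frac18d\log d$. On $[0,z_0]$ we have $G\ge d^{-1/8}$, so $|\log G_p-\log G|\le6d^{-1/8}$. Moreover $0\le-d\log G_p-\psi_\tau\le n/d$. Thus
\[
|\psi_\tau-\psi|\le6d^{7/8}+n/d\le d^{-1/8}\big(n+\psi(z_0)\big)\qquad\text{on }[0,z_0].
\]
This is (\ref{close}) with $M=\frac18\log d$, and (\ref{par}) holds again after decreasing $a_1$.

In both cases, (\ref{concl}), (\ref{par}) and concavity give $n\ge(a_1/20)\,\psi(L\psi^{-1}(a_1dL))$.
\end{proof}

\section{A New Algorithm That Attains the Bound}

We replace the small jumps by a few jumps with the same moments. Let $\nu_1$ be a measure on $(0,\delta]$ with a positive density and a finite first moment. Let $x_j$ and $w_j$, $1\le j\le k$, be the nodes and weights of the Gaussian quadrature rule (A2) for $s\,\nu_1(ds)$. Define
\begin{equation}\label{quad}
Q_k\nu_1=\sum_{j=1}^k\frac{w_j}{x_j}\,\delta_{x_j},\qquad\text{so that}\qquad
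\int s^i\,dQ_k\nu_1=\int s^i\,d\nu_1,\quad1\le i\le2k.
\end{equation}
Lemma \ref{mass} shows that this measure has small total mass.

Matching moments is not enough for convergence in total variation. We therefore leave a smooth part of $\nu$ unchanged. For regular $\nu$ and $0<h\le s_0/2$, put $h_j=2^jh$ and
\begin{equation}\label{sigma}
\sigma_h(ds)=\frac\kappa8\sum_{j\ge0:\,2h_j\le s_0}\ell(h_j)\sin^2(\pi s/h_j)\,1_{(h_j,2h_j]}(s)\,ds.
\end{equation}
By (\ref{reg}), $\sigma_h\le\nu/2$. The $j$th piece has mass $\kappa h_j\ell(h_j)/16$. By (\ref{reg2}), both $\nu((h_j/2,h_j])$ and $h_j^{-1}\int_0^{h_j}s\,d\nu$ are at most a constant times this mass. The largest $h_j$ exceeds $s_0/4$, so (\ref{psi}) gives
\begin{equation}\label{smass}
\psi(1/h)\le C_1(|\sigma_h|+1).
\end{equation}

For $\delta\le s_0$, let $\nu_1$ and $\nu_2$ be the restrictions of $\nu-\sigma_h$ to $(0,\delta]$ and $(\delta,\infty)$. The approximation is based on the finite measure
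\begin{equation}\label{rho}
\rho=\sigma_h+Q_k\nu_1+\nu_2.
\end{equation}

\begin{theorem}\label{upper}
Let $\nu$ be regular. For every $d\ge2$ and $0<\epsilon\le1/2$, there is a $B_n$ of standard form with $\Delta_d(B_n)\le\epsilon$ and
\[
n\le C\,\psi\big(L\,\psi^{-1}(C\,dL)\big).
\]
The law of its weights depends only on $\nu$, $d$ and $\epsilon$.
\end{theorem}

\begin{proof}
Let $K$ be a large constant depending only on $\nu$. Choose
\begin{equation}\label{tune}
\psi(1/h)=KdL,\qquad k=\lceil L+\log K\rceil,\qquad\delta=kh/25,\qquad R=2k+1.
\end{equation}
If $K>\psi(1)$, concavity gives $h\le\psi(1)/(KdL)$. So $h$ and $\delta$ are at most $s_0/2$ for large $K$, uniformly in $d$ and $\epsilon$. Let $N$ be Poisson with mean $|\rho|$, let $p_i$ be i.i.d.\ from $\rho/|\rho|$, and let $\omega_i$ be i.i.d.\ from $H$, all independently. Set
\[
B'=\sum_{i\le N}p_i\delta_{\omega_i}\sim\CRM(\rho),\qquad B_n=\sum_{i\le\min(N,n)}p_i\delta_{\omega_i}.
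\]

\medskip\noindent\textbf{Part I:} We choose $n$. Since $2k^2/\delta=50k/h$, Lemma \ref{mass} and (\ref{psi}) give
\[
|\rho|\le\mu(h)+|Q_k\nu_1|+\mu(\delta)\le C_2\,\psi(50k/h),
\]
with $C_2\ge1$. Let $n=\lceil8C_2\psi(50k/h)\rceil$. Since $k/L$ is bounded in terms of $K$, concavity gives the asserted bound on $n$. Also $n\ge KdL$, so for large $K$,
\begin{equation}\label{over}
P(B_n\ne B')\le P(N>n)\le(e/8)^n\le e^{-n}\le\epsilon/3.
\end{equation}

\medskip\noindent\textbf{Part II:} We show that the jumps from $\sigma_h$ provide $R$ derivatives. Fix $f\in\mathcal F_d$. The integral of $f$ against $\CRM(\sigma_h)$ is $S=\sum_{i\le N_0}\xi_iv_i$. Here $N_0$ is Poisson with mean $|\sigma_h|$, the $\xi_i$ are the jump sizes, and the $v_i$ are independent copies of $f(\omega)$ with $\omega\sim H$.

We have $P(N_0<|\sigma_h|/2)\le e^{-|\sigma_h|/8}$. Together with the matrix Chernoff bound (A3), this gives
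\begin{equation}\label{gram}
P\Big(\sum_{i\le N_0}v_iv_i^T\succeq\frac{|\sigma_h|}{4d}\,I\Big)\ge1-(d+1)e^{-|\sigma_h|/(16d)}.
\end{equation}
By (\ref{smass}) and (\ref{tune}), for large $K$ the right side is at least $1-\epsilon/3$, and $|\sigma_h|/(4d)\ge128R$.

Condition on $N_0$, on the $v_i$, and on the interval $(h_j,2h_j]$ that contains each $\xi_i$. Suppose that the event in (\ref{gram}) holds. The $\xi_i$ are then independent. Each has a density $g_i(s)=(2/h_j)\sin^2(\pi s/h_j)$ on its interval, and
\[
\int\frac{(g_i')^2}{g_i}=\frac{4\pi^2}{h_j^2}\le\frac{4\pi^2}{h^2}.
\]
By Lemma \ref{split}, there are disjoint index sets $I_1,\dots,I_R$ with $\sum_{i\in I_r}v_iv_i^T\succeq I$ for every $r$. So, for each $r$, a vector $v$ with $|v|\le1$ can be written as $v=\sum_{i\in I_r}t_iv_i$ with $\sum_{i\in I_r}t_i^2\le1$. Put
\[
Z_r=\sum_{i\in I_r}t_i\,g_i'(\xi_i)/g_i(\xi_i).
\]
The summands are independent and centered, so $E|Z_r|\le2\pi/h$. The $Z_r$ are independent.

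Let $\varphi$ be smooth and bounded, with bounded derivatives. On functions of $S$, the directional derivative $\partial_v$ acts as $\sum_{i\in I_r}t_i\,\partial/\partial\xi_i$. Integrating by parts once in each group gives, conditionally,
\begin{equation}\label{ibp}
\big|E\,\partial_v^R\varphi(S)\big|=\big|E[\varphi(S)Z_1\cdots Z_R]\big|\le(2\pi/h)^R\,\|\varphi\|_\infty.
\end{equation}

\medskip\noindent\textbf{Part III:} Both $B(f)$ and $B'(f)$ are sums of three independent terms. The terms from $\sigma_h$ and $\nu_2$ have the same laws in the two sums. The third term comes from $\nu_1$ in one sum and from $Q_k\nu_1$ in the other. Apply Lemma \ref{smooth} conditionally, with $b=2\pi/h$. We have $eb\delta/R\le2\pi e/50<e^{-1}$ and
\[
\delta^{-1}\int s\,d\nu_1\le2\psi(25/h)\le50KdL.
\]
Since $e^{-2k}\le\epsilon^2/(Kd)^2$ and $L\le d/\epsilon$, it follows that
\[
\TV\big(B(f),B'(f)\big)\le\frac\epsilon3+50KdL\,e^{-2k}\le\frac\epsilon3+\frac{50\epsilon}K.
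\]
Take $K\ge150$ and add (\ref{over}).
\end{proof}

The proof gives the following algorithm.
\begin{enumerate}
\item[(1)] Choose $h$, $k$ and $\delta$ as in (\ref{tune}), and form $\sigma_h$ from (\ref{sigma}).
\item[(2)] Compute the $k$-point Gaussian rule for $s\,\nu_1(ds)$, and form $\rho$ from (\ref{rho}). Take $n$ as in Part I.
\item[(3)] Draw $N$ from the Poisson distribution with mean $|\rho|$.
\item[(4)] For $i\le\min(N,n)$, draw $p_i$ from $\rho/|\rho|$ and $\omega_i$ from $H$, independently.
\item[(5)] Return $B_n=\sum_ip_i\delta_{\omega_i}$.
\end{enumerate}
Steps (1) and (2) are done once, and the rule has only $O(L)$ nodes. For the beta process all weights lie in $(0,1)$, so $B_n$ can serve as the parameter of a Bernoulli process.

\begin{corollary}\label{power}
Let $\nu$ have index $\alpha\in[0,1)$.
\begin{enumerate}
\item[(i)] Relation (\ref{main}) holds uniformly in $d\ge2$ and $0<\epsilon\le1/2$. In particular, every $B_n$ has $\Delta_2(B_n)\ge\exp(-Cn^{1/(1+\alpha)})$.
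\item[(ii)] If $\alpha>0$, there is one sequence $(B_n)$ of standard form with the following property. For every $m$ and every bounded measurable $f:\X\to\R^m$, there is $a_f>0$ such that, for all large $n$,
\[
\TV\big(B_n(f),B(f)\big)\le\exp\big(-a_f\,n^{1/(1+\alpha)}\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $\alpha>0$, then $\psi(z)\asymp z^\alpha$ for $z$ bounded away from zero. Hence $\psi(Lz)\asymp L^\alpha\psi(z)$ there. If $\alpha=0$, the identity $\int_0^\infty(e^{-zs}-e^{-Lzs})s^{-1}ds=\log L$ gives $0\le\psi(Lz)-\psi(z)\le C(1+\log L)$. Now apply Theorems \ref{lower} and \ref{upper}.

(ii) Use the measure $\rho$ of Theorem \ref{upper} with resolution $2$ and $L=an^{1/(1+\alpha)}$. Take $a$ so small that $8|\rho|\le n$, and keep at most $n$ atoms.

Linear relations that hold $H$-almost everywhere among the components of $f$ hold almost surely for $B(f)$ and $B_n(f)$. So we may assume that $f\in\mathcal F_d$ for some fixed $d$. Let $D$ be a large fixed power of $2$. In Part II, use only the part $\sigma_{Dh}$ of $\sigma_h$. By (\ref{smass}), $|\sigma_{Dh}|\ge a_1D^{-\alpha}L$ for large $n$, with $a_1$ independent of $D$. Then (\ref{ibp}) holds with $Dh$ in place of $h$ and with
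\[
R=\lfloor a_1D^{-\alpha}L/(512d)\rfloor,
\]
outside an event of probability at most $(d+1)e^{-R}$.

For large $D$ we have $R\le2k+1$, so Lemma \ref{smooth} applies with $b=2\pi/(Dh)$. Since $\alpha<1$, we also have $eb\delta/R\le C\,d\,D^{\alpha-1}\le e^{-1}$ for large $D$. The total error is at most $(d+1+CL)e^{-R}+e^{-n}$.
\end{proof}

Append the constant $1$ to $f$. Part (ii) then gives the same rate for the normalized measure $B/B(\X)$, such as the normalized generalized gamma process.

For the ordinary beta process we can find the exact exponent. A set of probability $q$ receives none of $n$ i.i.d.\ locations with probability $(1-q)^n$. On the exponential scale, this is the only obstacle.

\begin{theorem}\label{exact}
Let $B\sim BP(c,B_0)$. There is one sequence $(B_n)$ of standard form such that, for all disjoint sets $A_1,\dots,A_m$ with $q=\min_jH(A_j)>0$,
\[
\lim_{n\to\infty}\TV\big((B_n(A_j))_{j\le m},(B(A_j))_{j\le m}\big)^{1/n}=1-q.
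\]
The upper bound is uniform over families with all probabilities at least $q$. For every $B_n$ of standard form, the distance is at least $(1-q)^n$.
\end{theorem}

\begin{proof}
The last claim holds because $B(A_j)>0$ almost surely.

For large $n$, put $N=n-\lceil n/\sqrt{\log n}\,\rceil$, $k=\lceil\sqrt n\,\rceil$ and $R=2k+1$. Keep the Ferguson \& Klass weights $J_1,\dots,J_N$. Let $\delta=J_N$, and let $\nu_1$ be the restriction of $\nu$ to $(0,\delta]$. If $\delta\le1/2$, add as further weights the points of a Poisson process with mean measure $Q_k\nu_1$, keeping at most $n-N$ of them. Attach i.i.d.\ locations.

Call a quantity negligible if its $n$th root tends to zero. By Lemma \ref{mass}, $|Q_k\nu_1|\le C\log n$. So a point is discarded with probability at most $(C\log n)^{n-N}/(n-N)!$, which is negligible. The probability $P(\Gamma_N<n^{3/4})\le n^{3N/4}/N!$ is also negligible.

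Condition on a value $\Gamma_N\ge n^{3/4}$. Since $\mu(s)=c\gamma\log(1/s)+O(1)$, we have $\delta\le\exp(-an^{3/4})$. Hence $h=\delta\exp(n^{2/3})\le1/4$ for large $n$. The jumps of $B$ below $\delta$ form a Poisson process with mean measure $\nu_1$. Independently, the $N-1$ jumps above $\delta$, taken in random order, are i.i.d.\ with density $\ell/\Gamma_N$ on $(\delta,1)$. Each lies in $[h,1/2]$ with probability at least $\pi_n=1-Cn^{-1/12}$. Therefore some $A_j$ receives fewer than $R$ jumps with size in $[h,1/2]$ with probability at most
\begin{equation}\label{few}
q^{-1}n^R(1-\pi_nq)^{N-R}.
\end{equation}
The $n$th root of (\ref{few}) tends to $1-q$.

Condition further on the locations of these $N-1$ jumps and on which sizes lie in $[h,1/2]$. Suppose that each $A_j$ receives at least $R$ such sizes. They are i.i.d., and their density has variation at most $C/h$ as a function on $\R$. Let $f=(1_{A_j})_{j\le m}$, whose nonzero values are coordinate vectors. Integrating by parts in $R$ sizes from the corresponding set verifies the hypothesis of Lemma \ref{smooth} with $b=C/h$. Replacing $\nu_1$ by $Q_k\nu_1$ thus costs at most $C(C\delta/h)^R$. This is negligible, because $R\log(h/\delta)\ge n^{7/6}$.
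\end{proof}

\section{Almost Sure Approximation}

Let $\X=\R$. Write $B(t)=B((-\infty,t])$ and $\|B_n-B\|=\sup_t|B_n(t)-B(t)|$. For path by path approximation, a single quadrature node is already optimal. The upper bound uses a strong Gaussian coupling of the small jumps, as in Dereich (2011).

\begin{theorem}\label{path}
Let $\nu$ have index $\alpha\in(0,1)$. One can define $B$ and a sequence $(B_n)$ of standard form on one probability space so that
\[
\limsup_{n\to\infty}\frac{n^{1/\alpha}}{\log n}\,\|B_n-B\|\le C\qquad\text{a.s.}
\]
For every sequence of standard form and every coupling with $B$, the limit inferior of the same quantity is at least $a>0$ almost surely.
\end{theorem}

\begin{proof}
By the quantile transformation, we may take $H$ uniform on $[0,1]$.

\medskip\noindent\textbf{Part I:} Let $\delta=Kn^{-1/\alpha}$, let $\nu_1$ be the restriction of $\nu$ to $(0,\delta]$, and put $\rho=\nu-\nu_1+Q_1\nu_1$. By Lemma \ref{mass}, we can fix $K$ so that $|\rho|\le n/8$ for large $n$. Define $B_n$ from $\rho$ as in Theorem \ref{upper}. It differs from $\CRM(\rho)$ with probability at most $e^{-n}$.

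Let $Y\sim\CRM(\nu_1)$ and $Y'\sim\CRM(Q_1\nu_1)$. Divide their increments over $n$ equal intervals by $\delta$. This gives two i.i.d.\ sequences of nonnegative variables. By (\ref{quad}), they have the same mean and the same variance, and both lie between positive constants. Each variable $\xi$ is a Poisson sum of jumps of size at most one. Hence $Ee^\xi\le\exp((e-1)E\xi)\le C$.

The centered variables therefore satisfy the hypothesis of (A5), with $\lambda$ independent of $n$. Couple both sequences to the same Gaussian sequence, and extend the coupling to $Y$ and $Y'$ by conditional distributions. By Markov's inequality, outside an event of probability $O(n^{-2})$,
\[
\max_{j\le n}|Y(j/n)-Y'(j/n)|\le C\delta\log n,
\]
and all $2n$ increments are at most $C\delta\log n$. Since the paths are monotone, $\|Y-Y'\|\le2C\delta\log n$.

Adding the same independent $\CRM(\nu-\nu_1)$ to both measures couples $B$ with $B_n$. Take the $B_n$ conditionally independent given $B$, and apply the Borel--Cantelli lemma.

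\medskip\noindent\textbf{Part II:} Cut $[0,1]$ into $N=\lceil4n/\log n\rceil$ equal intervals. A Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$. So $n$ i.i.d.\ locations meet every interval with probability at most
\[
2(1-e^{-2n/N})^N\le2\exp(-N/\sqrt n).
\]
Next let $z=\psi^{-1}(20n)\asymp n^{1/\alpha}$. For each interval $A$ and large $n$,
\[
P\big(B(A)\le z^{-1}\log n\big)\le n\,e^{-\psi(z)/N}\le n^{-3}.
\]
Apply the Borel--Cantelli lemma to both bounds. Almost surely, for all large $n$, some interval has $B_n(A)=0$ while every interval has $B(A)>z^{-1}\log n$. This forces $\|B_n-B\|\ge(2z)^{-1}\log n$.
\end{proof}

\section{Comparison with Other Methods}

To compare methods on a simple criterion, put
\[
\mathrm{err}(B_n)=\sup_{A:\,H(A)\ge1/2}\TV\big(B_n(A),B(A)\big)\le\Delta_2(B_n).
\]
Part III of the proof of Theorem \ref{lower} uses only single sets. So the lower bound in Corollary \ref{power}(i) holds for $\mathrm{err}$ as well.

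The next proposition shows that the two usual constructions cannot attain the new rates in general. Part (i) is in the spirit of a lower bound of Nguyen et al.\ (2024). It covers the sum of Al Labadi \& Zarepour (2014), whose weights are the order statistics of the i.i.d.\ weights of Paisley \& Carin (2009).

\begin{proposition}\label{old}
(i) If $B_n$ has standard form and i.i.d.\ weights, then $\mathrm{err}(B_n)\ge1/(200n)$.

(ii) Suppose that $B_n$ consists of $n$ atoms of $B$, and that $n$ is large. If $\nu$ has index $\alpha>0$, then $\mathrm{err}(B_n)\ge a\,n^{1-1/\alpha}$. If $B\sim BP(c,B_0)$ and $\theta=c\gamma$, then $\mathrm{err}(B_n)\ge a\,(\theta/(1+\theta))^n$.
\end{proposition}

\begin{proof}
(i) We may assume that $\eta=\mathrm{err}(B_n)<1/10$. Choose $z$ with $\psi(z)=1$, and put $u=1-Ee^{-zp_1}$. Sets of probability $1$ and $1/2$ give
\[
|(1-u)^n-e^{-1}|\le\eta,\qquad|(1-u/2)^n-e^{-1/2}|\le\eta.
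\]
Thus $1/4\le(1-u)^n\le1/2$ and $nu\ge1/2$. It follows that
\[
3\eta\ge(1-u/2)^{2n}-(1-u)^n\ge n(1-u)^{n-1}u^2/4\ge1/(64n).
\]

(ii) With $T=B(\X)$,
\[
\mathrm{err}(B_n)\ge E\big[e^{-B_n(\X)}-e^{-T}\big]\ge E\Big[e^{-T}\sum_{i>n}J_i\Big].
\]
If $\alpha>0$, then almost surely $\sum_{i>n}J_i\asymp n^{1-1/\alpha}$ for large $n$, and Fatou's lemma applies.

For the ordinary beta process, $J_{n+1}\ge a\,e^{-\Gamma_{n+1}/\theta}$. By Jensen's inequality,
\[
E[e^{-T}\mid\Gamma_{n+1}]\ge\exp(-n\gamma/\Gamma_{n+1}-1-\gamma).
\]
The right side is bounded below on the event $\mathcal E=\{\Gamma_{n+1}\ge n\theta/(2+2\theta)\}$. Exponential tilting of the gamma law gives $E[e^{-\Gamma_{n+1}/\theta};\mathcal E]\sim(\theta/(1+\theta))^{n+1}$, and the claim follows.
\end{proof}

Table \ref{tab} collects the rates. For example, when $\alpha=3/4$, any truncation needs at least order $\epsilon^{-3}$ atoms to reach error $\epsilon$. The new algorithm needs order $\log^{7/4}(1/\epsilon)$.

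\begin{table}[htbp]
\caption{Errors with $n$ atoms. The first two rows are lower bounds, up to constants. The last row gives the optimal rates from Theorem \ref{exact}, Corollary \ref{power} and Theorem \ref{path}. Each is attained by its own choice of weights.}\label{tab}
\begin{center}
\begin{tabular}{llll}
\hline\hline
Method & err, $BP(c,B_0)$ & err, $0<\alpha<1$ & $\|B_n-B\|$, $0<\alpha<1$\\
\hline
I.i.d.\ weights & $1/n$ & $1/n$ & --\\
Any truncation & $(\theta/(1+\theta))^n$ & $n^{1-1/\alpha}$ & $n^{1-1/\alpha}$\\
New & $2^{-n+o(n)}$ & $\exp\{-\Theta(n^{1/(1+\alpha)})\}$ & $n^{-1/\alpha}\log n$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

We have determined, up to constants, how many atoms are needed to reproduce the finite dimensional distributions of a regular completely random measure. For the beta process with discount $\alpha$, this number is $d\log^{1+\alpha}(d/\epsilon)$, and a compound Poisson sum attains it. We have also found the exact error exponent for $\alpha=0$ and the best almost sure rate for $\alpha>0$.

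The constants in Theorem \ref{upper} have not been optimized, and we have not studied the algorithm numerically. The best constant in the exponent remains open for $\alpha>0$. Our error concerns integrals of $B$. It differs from the error in the law of a binary feature matrix, which depends on the individual atoms.

\appendix

\section{Quoted Results}

\noindent\textbf{(A1) Two constants theorem} (Ransford, 1995, Section 4.3). Let $F$ be analytic with $|F|\le M_1$ on a disc or half-plane $U$. Suppose that $|F|\le M_0\le M_1$ on a nondegenerate segment $E\subset U$ that is closed in $U$. Then $|F(z)|\le M_0^{w(z)}M_1^{1-w(z)}$, where $w(z)$ is the harmonic measure of $E$ at $z$ in $U\setminus E$. Extended by $1$ on $E$, the function $w$ is positive and continuous on $U$.

\medskip\noindent\textbf{(A2) Gaussian quadrature} (Szeg\H o, 1975, Section 3.4). For a finite measure with infinite support in $[0,\delta]$ and for $k\ge1$, there are $k$ nodes in $(0,\delta)$ and $k$ positive weights that integrate exactly every polynomial of degree at most $2k-1$.

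\medskip\noindent\textbf{(A3) Matrix Chernoff bound} (Tropp, 2012, Theorem 1.1). Let $v_1,\dots,v_N$ be independent random vectors in the unit ball of $\R^m$, with $\sum_iEv_iv_i^T\succeq xI$. Then $\sum_iv_iv_i^T\succeq(x/2)I$ with probability at least $1-me^{-x/8}$.

\medskip\noindent\textbf{(A4) Partition theorem} (Marcus et al., 2015, Corollary 1.5). Suppose that finitely many vectors satisfy $\sum_iu_iu_i^T=I$ and $|u_i|\le t$. Then they can be split into two sets so that, over each set, $\sum u_iu_i^T$ has operator norm at most $(2^{-1/2}+t)^2$.

\medskip\noindent\textbf{(A5) Strong approximation} (Sakhanenko, 1984). Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\lambda E[|\xi_i|^3e^{\lambda|\xi_i|}]\le E\xi_i^2$ for some $\lambda>0$. They can be coupled with independent centered normal variables $\zeta_i$ of the same variances so that, for an absolute constant $a_0>0$,
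\[
E\exp\Big(a_0\lambda\max_{j\le n}\Big|\sum_{i\le j}(\xi_i-\zeta_i)\Big|\Big)\le1+\lambda\Big(\sum_iE\xi_i^2\Big)^{1/2}.
\]

\section{Three Lemmas}

\begin{lemma}\label{mass}
Let $\nu$ be regular and $\delta\le s_0$. Let $\nu_1$ be a measure on $(0,\delta]$ with $\nu/2\le\nu_1\le\nu$ there. With $\eta=\delta/(2k^2)$,
\[
|Q_k\nu_1|\le2\nu((\eta,\delta])+\frac{4}{\kappa^2(1-\beta)}\cdot\frac1\eta\int_0^\eta s\,d\nu\le C\psi(2k^2/\delta).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=|Q_k\nu_1|$ and $U=\eta^{-1}\int_0^\eta s\,d\nu$. The polynomial $r(s)=1-\prod_j(1-s/x_j)$ has degree $k$, vanishes at $0$, and equals $1$ at every node. By (\ref{quad}),
\[
\Lambda=\int r\,d\nu_1=\int r^2\,d\nu_1.
\]
Let $g(s)=r(s)/s$ and $G=\max_{[0,\delta]}g^2$. Expanding $g$ in Legendre polynomials and using the Cauchy--Schwarz inequality gives $G\le(k^2/\delta)\int_0^\delta g^2ds$. The interval $[0,\eta]$ contributes at most $G/2$ to the right side. Hence $G\le\eta^{-1}\int_\eta^\delta g^2ds$. By (\ref{reg}), $s^2\ell(s)\ge\kappa\eta^2\ell(\eta)$ on $[\eta,\delta]$, so
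\[
G\le\frac{2\Lambda}{\kappa\,\eta^3\ell(\eta)}.
\]
With (\ref{reg2}), this yields
\[
\Big(\int_0^\eta|r|\,d\nu_1\Big)^2\le G\eta^2U^2\le\frac{2\Lambda U}{\kappa^2(1-\beta)}.
\]
Also $(\int_\eta^\delta|r|\,d\nu_1)^2\le\Lambda\,\nu((\eta,\delta])$. Now $\Lambda^2$ is at most twice the sum of these two bounds, which proves the first inequality. The second follows from (\ref{psi}).
\end{proof}

\begin{lemma}\label{smooth}
Let $R\ge2$, and let $\nu_1$ and $\rho_1$ be measures on $(0,\delta]$ with equal finite moments of orders $1,\dots,R-1$. Let $Y$ and $Y'$ be the integrals of a bounded $f:\X\to\R^m$ against $\CRM(\nu_1)$ and $\CRM(\rho_1)$. Let $S$ be an independent random vector such that
\[
|E\,\partial_v^R\varphi(S)|\le b^R\|\varphi\|_\infty
\]
for all $v$ in the range of $f$ and all smooth bounded $\varphi$ with bounded derivatives. Then
\[
\TV(S+Y,S+Y')\le\Big(\frac{eb\delta}R\Big)^R\,\frac1\delta\int s\,d\nu_1.
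\]
\end{lemma}

\begin{proof}
Take such a $\varphi$ with $\|\varphi\|_\infty\le1$, and put $u(x)=E\varphi(x+S)$. Then $|\partial_v^Ru|\le b^R$ for $v$ in the range of $f$. Let $(Y_t)$ and $(Y'_t)$ be independent L\'evy processes with $Y_1=Y$ and $Y_1'=Y'$. The derivative of $Eu(Y_t+Y'_{1-t})$ in $t$ is $Ew(Y_t+Y'_{1-t})$, where
\[
w(x)=\iint\big[u(x+sf(\omega))-u(x)\big]\,(\nu_1-\rho_1)(ds)\,H(d\omega).
\]
In the Taylor expansion in $s$, the terms of orders $1,\dots,R-1$ integrate to zero. Hence
\[
|Eu(Y)-Eu(Y')|\le\|w\|_\infty\le\frac{b^R}{R!}\int s^R\,d(\nu_1+\rho_1)\le\frac{2(b\delta)^R}{R!}\cdot\frac1\delta\int s\,d\nu_1.
\]
The total variation distance is half the supremum of the left side over $\varphi$, and $R!\ge(R/e)^R$.
\end{proof}

The last lemma iterates (A4), in the manner of Nitzan et al.\ (2016). It is used only in the analysis, and the algorithm never computes the sets.

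\begin{lemma}\label{split}
Suppose that finitely many vectors satisfy $|v_i|\le1$ and $\sum_iv_iv_i^T\succeq128R\,I$. Then there are $R$ disjoint index sets, over each of which $\sum v_iv_i^T\succeq I$.
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_iv_iv_i^T\succeq x^2I$ with $x\ge4$. Apply (A4) to $u_i=\Sigma^{-1/2}v_i$, with $t=1/x$. The two resulting sums add up to $I$. So over each of the two sets,
\[
\sum v_iv_i^T\succeq\big(1-(2^{-1/2}+x^{-1})^2\big)\Sigma\succeq\big(x^2/2-\sqrt2\,x-1\big)I\succeq\big(x/\sqrt2-2\big)^2I.
\]
Put $y_j=8\cdot2^{j/2}-7$. Then $y_0=1$, and for $j\ge1$ we have $y_j\ge4$ and $y_j/\sqrt2-2\ge y_{j-1}$. By induction, $\Sigma\succeq y_j^2I$ yields $2^j$ sets of the required kind. Choose $j$ with $R\le2^j<2R$. Then $y_j^2\le128R$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al Labadi, L. \& Zarepour, M. (2014). On approximations of the beta process in latent feature models. arXiv preprint.

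Arbel, J. \& Pr\"unster, I. (2017). A moment-matching Ferguson \& Klass algorithm. \emph{Stat.\ Comput.} 27.

Bentkus, V., G\"otze, F. \& Paulauskas, V. (1996). Bounds for the accuracy of Poissonian approximations of stable laws. \emph{Stochastic Process.\ Appl.} 65.

Bismut, J.-M. (1983). Calcul des variations stochastique et processus de sauts. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 63.

Campbell, T., Huggins, J., How, J. \& Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25.

Chi, Z. (2012). On exact sampling of nonnegative infinitely divisible random variables. \emph{Adv.\ Appl.\ Probab.} 44.

Chi, Z. (2014). Nonnormal small jump approximation of infinitely divisible distributions. \emph{Adv.\ Appl.\ Probab.} 46.

Dereich, S. (2011). Multilevel Monte Carlo algorithms for L\'evy-driven SDEs with Gaussian correction. \emph{Ann.\ Appl.\ Probab.} 21.

Ferguson, T. \& Klass, M. (1972). A representation of independent increment processes without Gaussian components. \emph{Ann.\ Math.\ Statist.} 43.

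Grabchak, M. (2026). Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.

Hackmann, D. \& Kuznetsov, A. (2016). Approximating L\'evy processes with completely monotone jumps. \emph{Ann.\ Appl.\ Probab.} 26.

Hjort, N. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann.\ Statist.} 18.

Kohatsu-Higa, A., Ortiz-Latorre, S. \& Tankov, P. (2014). Optimal simulation schemes for L\'evy driven stochastic differential equations. \emph{Math.\ Comp.} 83.

Lee, J., James, L. \& Choi, S. (2016). Finite-dimensional BFRY priors and variational Bayesian inference for power law models. \emph{NIPS}.

Lee, J., Miscouridou, X. \& Caron, F. (2023). A unified construction for series representations and finite approximations of completely random measures. \emph{Bernoulli} 29.

Marcus, A., Spielman, D. \& Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann.\ of Math.} 182.

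Nguyen, T., Huggins, J., Masoero, L., Mackey, L. \& Broderick, T. (2024). Independent finite approximations for Bayesian nonparametric inference. \emph{Bayesian Anal.} 19.

Nitzan, S., Olevskii, A. \& Ulanovskii, A. (2016). Exponential frames on unbounded sets. \emph{Proc.\ Amer.\ Math.\ Soc.} 144.

Paisley, J. \& Carin, L. (2009). Nonparametric factor analysis with beta process priors. \emph{ICML}.

Polyanskiy, Y. \& Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Sakhanenko, A. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. \emph{Trudy Inst.\ Mat.} (Novosibirsk) 3.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

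Teh, Y. W. \& G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{NIPS}.

Thibaux, R. \& Jordan, M. (2007). Hierarchical beta processes and the Indian buffet process. \emph{AISTATS}.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12.

Wu, Y. \& Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann.\ Statist.} 47.
\par}

\end{document}
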